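\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{\bf Remark}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Exact Demixing of Sines and Spikes from Multiple Measurement Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An array of $N$ sensors records $L$ snapshots of $K$ sinusoids, and about $s$ of the sensors are corrupted. A theorem of Maskan, Daei and Kahaei states that a convex program separates the two components when the frequencies are $2.52/(N-1)$ apart and $K$ and $s$ are at most of order $N$, up to logarithmic factors. We give a short proof. The dual polynomial is written as the known outlier-free polynomial plus a correction with a double zero at every frequency. By Bernstein's inequality, only the size of this correction has to be estimated. The argument also saves a logarithmic factor, even for one snapshot. It covers every failure probability under the random model used in the original proof, and every failure probability above $e^{-\sqrt N}$ when only the phases are random. An example shows that the second restriction cannot be dropped.
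\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In spectral super resolution, the frequencies of a few sinusoids have to be recovered from a short record of their sum. The task arises in radar, channel estimation and array processing. In such applications a failing sensor or a burst of interference can replace some samples by values of arbitrary size. Separating these outliers from the signal is known as demixing sines and spikes.

Convex optimization gives exact guarantees for this problem. Without outliers, Cand\`es and Fernandez-Granda \cite{CFG} proved that Total Variation (TV) norm minimization recovers well separated frequencies, and Fernandez-Granda \cite{FG} lowered the required separation to $2.52/(N-1)$. Tang et al.\ \cite{TBSR} handled missing samples by interpolating with a random kernel. Fernandez-Granda et al.\ \cite{FGTWZ} adapted that method to outliers. With a single measurement vector and failure probability $\epsilon$, they allow order $N/\log^2(N/\epsilon)$ sines and spikes.

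Maskan, Daei and Kahaei \cite{MDK} extended this guarantee to Multiple Measurement Vectors (MMVs), using a concentration inequality from Yang et al.\ \cite{YTEX}. Theirs is the only proof of the MMV theorem that we know. It bounds the deviations of a random kernel, of its interpolation matrix and of the inverse of that matrix. It then controls four error terms, each with three derivatives, on a grid of order $\sqrt L N^3$ points, and ends with a concavity estimate near each frequency.

In this work those steps are replaced by two observations. First, the difference between the dual polynomial and its outlier-free version has a double zero at every frequency. If it is uniformly small, it is therefore quadratically small near the frequencies, and no derivative needs a probabilistic estimate. Second, the projection that creates these double zeros does not depend on the outliers and obeys a deterministic bound. The outlier positions then matter only through their number and the norm of one matrix.

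Our formula for the correction follows the least squares certificate of Cand\`es et al.\ \cite{CLMW} for robust principal component analysis. Fixing the supports and then using the random signs is the method of Cand\`es and Romberg \cite{CR} for frequencies on a grid. Like \cite{FGTWZ,MDK}, we take the constant $2.52$ from the scalar, deterministic, outlier-free construction of \cite{FG}, stated below as Theorem \ref{thm:FG}. The other results we cite are Bernstein's polynomial inequality, the large sieve and the matrix Chernoff bound. No lemma of \cite{MDK} is used.

Section \ref{sec:model} describes the model and Section \ref{sec:tv} states the theorem. Section \ref{sec:dual} gives the optimality conditions, which are verified in Section \ref{sec:main}. Section \ref{sec:conclusion} concludes. Section \ref{sec:proofs} proves three lemmas and gives the example mentioned in the abstract.

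\textbf{Notation}. The $j$th row of a matrix $\bm X$ is $\bm X_j$, its conjugate transpose is $\bm X^H$, and its operator norm is $\|\bm X\|$. We write $\langle\bm X,\bm Y\rangle=\operatorname{Re}\operatorname{tr}(\bm X^H\bm Y)$ and $\|\bm X\|_{1,2}=\sum_j\|\bm X_j\|_2$. Frequencies lie on the circle $[0,1)$, with wrap-around distance $\operatorname{dist}$. The symbols $\lesssim$ and $\asymp$ hide numerical constants only.

\section{Problem Formulation}\label{sec:model}

Fix frequencies $\mathbb T=\{f_1,\ldots,f_K\}$ with $K\ge1$, and let $\bm a_k\in\mathbb C^{1\times L}$ be their nonzero amplitude vectors. The spectrum is the vector measure $\bm G=\sum_k\bm a_k\delta_{f_k}$. We observe the $N\times L$ matrix
\begin{equation}\label{eq:model}
\bm Y=\mathcal F_N\bm G+\bm Z,\qquad
(\mathcal F_N\bm G)_j=\int e^{i2\pi jf}\bm G(df),\quad 0\le j<N.
\end{equation}
The set $\Omega$ of nonzero rows of $\bm Z$ contains each index independently with probability $s/N$.

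Let $\bm\Phi$ have rows $\bm a_k/\|\bm a_k\|_2$, let $\bm r$ have rows $\bm Z_j/\|\bm Z_j\|_2$ for $j\in\Omega$, and put
\[
\bm U=\begin{bmatrix}\bm\Phi\\ \bm r\end{bmatrix}.
\]
We consider two random models. Each comes with an effective number of snapshots $L_0\in[1,L]$.
\begin{itemize}
\item[(P)] \emph{Random phases.} Given $\Omega$ and all the moduli, the nonzero entries of $\bm U$ have independent uniform phases. Here $L_0$ is any fixed number such that all entries of $\bm U$ have squared modulus at most $1/L_0$. One can always take $L_0=1$. One can take $L_0=L$ if the moduli are constant along each row, in particular if $L=1$.
\item[(S)] \emph{Random directions.} Given $\Omega$, the rows of $\bm U$ are independent and uniform on the unit sphere of $\mathbb C^L$. Here $L_0=L$.
\end{itemize}
The theorem of \cite{MDK} is worded in terms of (P), while its proof applies \cite[Lemma 4]{YTEX}, which assumes (S). We treat both.

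\section{Total Variation Norm Minimization}\label{sec:tv}

\begin{defn}
The minimum separation $\Delta$ is the least value of $\operatorname{dist}(f_k,f_{k'})$ over $k\ne k'$. If $K=1$, we set $\Delta=1$.
\end{defn}

For a $\mathbb C^L$-valued measure $\tilde{\bm G}$, let $|\tilde{\bm G}|$ be its variation with respect to the Euclidean norm. The group TV norm $\|\tilde{\bm G}\|_{\rm gTV}$ is the total mass of $|\tilde{\bm G}|$. The program studied in \cite{MDK} is
\begin{equation}\label{eq:program}
\min_{\tilde{\bm G},\tilde{\bm Z}}\ \|\tilde{\bm G}\|_{\rm gTV}+\lambda\|\tilde{\bm Z}\|_{1,2}
\quad\text{s.t.}\quad \bm Y=\mathcal F_N\tilde{\bm G}+\tilde{\bm Z}.
\end{equation}

\begin{thm}\label{thm:main}
There is a numerical constant $C>0$ with the following property. Let $N\ge2\times10^3$, $\Delta\ge2.52/(N-1)$, $\lambda=1/\sqrt N$ and $0<\epsilon<1$. Assume (P) or (S), and assume that $L_0=L$ or $\epsilon\ge e^{-\sqrt N}$. If
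\begin{equation}\label{eq:Ks}
\max\{K,s\}\le CN\Big(\log\frac N\epsilon\Big)^{-1}\Big(1+\frac1L\log\frac{\sqrt LN^3}{\epsilon}\Big)^{-1},
\end{equation}
then $(\bm G,\bm Z)$ is the unique solution of \eqref{eq:program} with probability at least $1-\epsilon$.
\end{thm}

\begin{rem}
Under (S), this is \cite[Theorem 1]{MDK} for every $\epsilon$. Under (P) with arbitrary moduli, it is that theorem for every $\epsilon\ge e^{-\sqrt N}$. Some restriction is necessary here: with arbitrary moduli and arbitrary $\epsilon$ together, the statement is false (Section \ref{sec:example}).

The proof needs only the weaker conditions \eqref{eq:conditions} below. Thus for $\epsilon\ge e^{-\sqrt N}$ it suffices that $\max\{K,s\}\le CN/\log(N/\epsilon)$, whatever the value of $L$. For $L=1$ this removes one logarithm from \cite[Theorem 2.2]{FGTWZ}. Under (S) with $L\ge\log(N/\epsilon)$, a constant fraction of the sensors may be corrupted.
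\end{rem}

\section{Dual Problem}\label{sec:dual}

We shift the sensor indices so that $j$ runs over
\[
J=\{-\tfrac{N-1}2,\ -\tfrac{N-1}2+1,\ \ldots,\ \tfrac{N-1}2\}.
\]
This multiplies every measure by $e^{i\pi(N-1)f}$, which changes neither its norm nor the random models. Define the row vector $\bm e(f)=(e^{-i2\pi jf})_{j\in J}$ for real $f$. Then $\bm e(f+1)=(-1)^{N-1}\bm e(f)$ and $\mathcal F_N\bm G=\int\bm e(f)^H\bm G(df)$.

A dual variable $\bm\Gamma\in\mathbb C^{N\times L}$ defines the dual polynomial $\bm Q(f)=\bm e(f)\bm\Gamma$. The dual of \eqref{eq:program} maximizes $\langle\bm\Gamma,\bm Y\rangle$ subject to $\|\bm Q(f)\|_2\le1$ for all $f$ and $\|\bm\Gamma_j\|_2\le\lambda$ for all $j$. We use the standard optimality conditions in the following form.

\begin{lem}\label{lem:dual}
Suppose that no nontrivial linear combination of the vectors $\bm e(f_k)^H$ vanishes outside $\Omega$, and that some $\bm\Gamma$ satisfies
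\begin{subequations}
\begin{align}
\bm Q(f_k)&=\bm\Phi_k &&(1\le k\le K),\label{eq:c1}\\
\bm\Gamma_j&=\lambda\bm r_j &&(j\in\Omega),\label{eq:c2}\\
\|\bm Q(f)\|_2&<1 &&(f\in[0,1)\setminus\mathbb T),\label{eq:c3}\\
\|\bm\Gamma_j\|_2&<\lambda &&(j\notin\Omega).\label{eq:c4}
\end{align}
\end{subequations}
Then $(\bm G,\bm Z)$ is the unique solution of \eqref{eq:program}.
\end{lem}

\begin{proof}
Every feasible pair satisfies
\[
\langle\bm\Gamma,\bm Y\rangle
\le\int\|\bm Q\|_2\,d|\tilde{\bm G}|+\sum_j\|\bm\Gamma_j\|_2\|\tilde{\bm Z}_j\|_2
\le\|\tilde{\bm G}\|_{\rm gTV}+\lambda\|\tilde{\bm Z}\|_{1,2}.
\]
By \eqref{eq:c1} and \eqref{eq:c2}, equality holds for $(\bm G,\bm Z)$, so this pair is optimal. Any other minimizer also gives equality, so by \eqref{eq:c3} and \eqref{eq:c4} it is supported on $\mathbb T$ and $\Omega$. Each column of $\mathcal F_N(\tilde{\bm G}-\bm G)=\bm Z-\tilde{\bm Z}$ is then a combination of the $\bm e(f_k)^H$ that vanishes outside $\Omega$. Hence the two pairs coincide.
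\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Put $\Lambda=\log(N/\epsilon)$ and $\tau=1+\Lambda/L_0$, so that $\tau\le2\Lambda$. We prove the conclusion whenever
\begin{equation}\label{eq:conditions}
K\Lambda\le C_0N,\qquad s\tau\le C_0N,\qquad \Lambda\tau\le8N,
\end{equation}
where $C_0\in(0,1)$ is a small numerical constant. With $C=C_0/2$, the first two conditions follow from \eqref{eq:Ks}. If $L_0=L$, so does the third, because $K\ge1$. If $\epsilon\ge e^{-\sqrt N}$, the third holds because $\Lambda\le2\sqrt N$.

Let $\bm V$ be the $2K\times N$ matrix whose rows are the $\bm e(f_k)$ followed by the $\bm e'(f_k)/(\pi N)$. It maps the coefficients of a polynomial to its values and scaled derivatives on $\mathbb T$. Its entries have modulus at most one. Let $\bm I_\Omega$ consist of the columns of the identity indexed by $\Omega$, and put
\[
\bm V_\Omega=\bm V\bm I_\Omega,\qquad \rho(f)=\min\{1,\ N^2\operatorname{dist}(f,\mathbb T)^2\}.
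\]
We need one lemma on the frequencies, one on the outlier positions and one on the phases. They are proved in Section \ref{sec:proofs}.

\begin{lem}\label{lem:basis}
There are numerical constants $c_1>0$ and $A\ge1$, and a deterministic $N\times2K$ matrix $\bm H$ with $\bm V\bm H=\bm I$, such that the polynomials $(h_1(f),\ldots,h_{2K}(f))=\bm e(f)\bm H$ satisfy
\begin{equation}\label{eq:basis}
\sum_{k=1}^K|h_k(f)|\le1-c_1\rho(f),\qquad \sum_{k=1}^{2K}|h_k(f)|\le A.
\end{equation}
Moreover, $|H_{jk}|\le A/N$ for all $j,k$, and $\|\bm H\|\le A/\sqrt N$.
\end{lem}

Fix $c=(c_1/(320A^2))^2$.

\begin{lem}\label{lem:positions}
If $C_0$ is small enough, then with probability at least $1-\epsilon/2$,
\begin{equation}\label{eq:good}
|\Omega|\tau\le cN\qquad\text{and}\qquad\|\bm V_\Omega\|\le\frac{\sqrt N}{2A}.
\end{equation}
\end{lem}

\begin{lem}\label{lem:phases}
Condition on $\Omega$. For every fixed row vector $\bm w$,
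\[
\mathbb P\{\|\bm w\bm U\|_2>2\sqrt\tau\,\|\bm w\|_2\}\le e^{-2\Lambda}.
\]
\end{lem}

From now on we condition on a set $\Omega$ that satisfies \eqref{eq:good}. Put $\bm H_\Omega=\bm I_\Omega^T\bm H$. Then
\begin{equation}\label{eq:half}
\|\bm H_\Omega\|\,\|\bm V_\Omega\|\le\tfrac12.
\end{equation}
This gives the first hypothesis of Lemma \ref{lem:dual}. Indeed, if $\bm V^H\bm x$ vanishes outside $\Omega$, then $\bm x=\bm H^H\bm V^H\bm x=\bm H_\Omega^H\bm V_\Omega^H\bm x$, so $\bm x=\bm0$.

Let $\bm P$ be the $2K\times K$ matrix that appends $K$ zeros to a vector. The outlier-free certificate is $\bm H\bm P\bm\Phi$. We correct its rows in $\Omega$ by adding a matrix annihilated by $\bm V$:
\begin{equation}\label{eq:certificate}
\begin{aligned}
\bm\Gamma&=\bm H\bm P\bm\Phi+(\bm I-\bm H\bm V)\bm I_\Omega\bm M\bm U,\\
\bm M&=(\bm I-\bm H_\Omega\bm V_\Omega)^{-1}\begin{bmatrix}-\bm H_\Omega\bm P&\ \lambda\bm I\end{bmatrix}.
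\end{aligned}
\end{equation}
The inverse exists by \eqref{eq:half}, and
\begin{equation}\label{eq:M}
\|\bm M\|\le2(\|\bm H\|+\lambda)\le4A/\sqrt N.
\end{equation}
Since $\bm V(\bm I-\bm H\bm V)=\bm0$, we have $\bm V\bm\Gamma=\bm P\bm\Phi$, which gives \eqref{eq:c1}. Also
\[
\bm I_\Omega^T\bm\Gamma=\bm H_\Omega\bm P\bm\Phi+(\bm I-\bm H_\Omega\bm V_\Omega)\bm M\bm U=\lambda\bm r,
\]
which is \eqref{eq:c2}. So $\bm\Gamma$ solves the same interpolation problem as the certificates of \cite{FGTWZ,MDK}. In the form \eqref{eq:certificate}, the two remaining conditions can be checked directly.

\begin{prop}\label{prop:polynomial}
Condition \eqref{eq:c3} fails with probability at most $4Ne^{-2\Lambda}$.
\end{prop}

\begin{proof}
By \eqref{eq:certificate}, $\bm Q(f)=\sum_{k\le K}h_k(f)\bm\Phi_k+\bm E(f)$, where
\[
\bm E(f)=\bm w(f)\bm U,\qquad \bm w(f)=\bm e(f)(\bm I-\bm H\bm V)\bm I_\Omega\bm M.
\]
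By \eqref{eq:basis}, every entry of $\bm e(f)(\bm I-\bm H\bm V)$ has modulus at most $1+A\le2A$. The matrix $\bm I_\Omega$ keeps $|\Omega|$ of these entries, so \eqref{eq:M} and \eqref{eq:good} give
\[
\|\bm w(f)\|_2\le8A^2\sqrt{|\Omega|/N}\le8A^2\sqrt{c/\tau}.
\]
Apply Lemma \ref{lem:phases} at the points $n/(4N)$, $0\le n<4N$. Except with probability $4Ne^{-2\Lambda}$, we have $\|\bm E\|_2\le16A^2\sqrt c$ at all of them.

Let $B=\sup_f\|\bm E(f)\|_2$. Bernstein's inequality \cite{Zygmund} states that $\sup|p'|\le2\pi n\sup|p|$ for a $1$-periodic trigonometric polynomial $p$ of degree at most $n$. Applied to $\langle\bm v,\bm E(2f)\rangle$ for unit vectors $\bm v$, it gives
\[
\|\bm E'(f)\|_2\le\pi NB,\qquad\|\bm E''(f)\|_2\le\pi^2N^2B.
\]
Every $f$ is within $1/(8N)$ of the grid modulo one. Hence $B\le16A^2\sqrt c+\pi B/8$, and so $B\le32A^2\sqrt c=c_1/10$.

Both $\bm E$ and $\bm E'$ vanish on $\mathbb T+\mathbb Z$, because $\bm V(\bm I-\bm H\bm V)=\bm0$. Taylor's formula at the nearest such point gives
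\[
\|\bm E(f)\|_2\le B\min\{1,\ \tfrac12\pi^2N^2\operatorname{dist}(f,\mathbb T)^2\}\le5B\rho(f)\le\tfrac12c_1\rho(f).
\]
The rows of $\bm\Phi$ are unit vectors, so \eqref{eq:basis} yields $\|\bm Q(f)\|_2\le1-c_1\rho(f)/2$.
\end{proof}

\begin{prop}\label{prop:rows}
If $C_0<1/(144A^2)$, condition \eqref{eq:c4} fails with probability at most $Ne^{-2\Lambda}$.
\end{prop}

\begin{proof}
For $j\notin\Omega$, \eqref{eq:certificate} reads $\bm\Gamma_j=\bm w_j\bm U$ with $\bm w_j=\bm H_j([\bm P\ \ \bm0]-\bm V_\Omega\bm M)$. By Lemma \ref{lem:basis}, $\|\bm H_j\|_2\le A\sqrt{2K}/N$. By \eqref{eq:good} and \eqref{eq:M}, $\|\bm V_\Omega\bm M\|\le2$. Thus $\|\bm w_j\|_2^2\le18A^2K/N^2$. Except with probability $Ne^{-2\Lambda}$, Lemma \ref{lem:phases} gives for all $j\notin\Omega$
\[
\|\bm\Gamma_j\|_2^2\le\frac{72A^2K\tau}{N^2}\le\frac{144A^2C_0}{N}<\lambda^2.\qedhere
\]
\end{proof}

The hypotheses of Lemma \ref{lem:dual} therefore fail with probability at most
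\[
\epsilon/2+5Ne^{-2\Lambda}=\epsilon/2+5\epsilon^2/N\le\epsilon.
\]
This proves Theorem \ref{thm:main}.

\section{Conclusion and Future Work}\label{sec:conclusion}

Exact demixing follows from outlier-free interpolation, a bound on one random matrix and a uniform bound on a correction with double zeros. The same argument serves one snapshot and many. The precise value $2.52$ matters only in Lemma \ref{lem:basis}, so a proof of that lemma at a smaller separation of order $1/N$ would carry over to demixing. We have not optimized the constants. It would be useful to find realistic values for them, and to decide whether the phases of the sinusoids need to be random.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:basis}}

Let $\mathcal D_n(t)=(2n+1)^{-1}\sum_{|l|\le n}e^{i2\pi lt}$. For a positive multiple $m$ of $1000$, put
\[
\psi=\mathcal D_{0.247m}\,\mathcal D_{0.339m}\,\mathcal D_{0.414m},\qquad\kappa=|\psi''(0)|^{-1/2}.
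\]

\begin{thm}[Fernandez-Granda {\cite[Proposition 2.3 and Section 4]{FG}}]\label{thm:FG}
There is a numerical constant $c_2>0$ with the following property. Let the points $t_k$ of the circle be separated by at least $1.26/m$, and consider the polynomials
\begin{equation}\label{eq:q}
q(t)=\sum_k\big(\alpha_k\psi(t-t_k)+\kappa\beta_k\psi'(t-t_k)\big).
\end{equation}
\begin{itemize}
\item[(i)] The matrix $\bm D$ of the map $(\alpha_k,\beta_k)_k\mapsto(q(t_k),-\kappa q'(t_k))_k$ satisfies $\|\bm I-\bm D\|_{\ell_\infty\to\ell_\infty}\le1/2$.
\item[(ii)] If $|q(t_k)|=1$ and $q'(t_k)=0$ for all $k$, then for all $t$
\[
|q(t)|\le1-c_2\min\{1,\ m^2\operatorname{dist}(t,\{t_k\})^2\}.
\]
\end{itemize}
\end{thm}

Both parts are obtained in \cite{FG} from numerical bounds on $\psi$. Part (ii) combines the quadratic bound near the points $t_k$ with the bound by a constant less than one elsewhere. The same estimates are the deterministic input of \cite[Lemma G.1 and Appendix H]{FGTWZ}.

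To treat odd and even $N$ alike, we place $2000$ copies of $\mathbb T$ around the circle. Take $m=1000(N-1)$ and the points $t_{k,n}=(f_k+n)/2000$, $0\le n<2000$. They are separated by $\Delta/2000\ge1.26/m$. Put $\omega=(-1)^{N-1}$. By (i), for each $\bm x\in\mathbb C^{2K}$ there is exactly one $q$ of the form \eqref{eq:q} with
\[
q(t_{k,n})=\omega^nx_k,\qquad q'(t_{k,n})=2000\pi N\,\omega^nx_{K+k}.
\]
Uniqueness forces $q(t+1/2000)=\omega q(t)$. Since $q$ has degree at most $m$, the function $p_{\bm x}(f)=q(f/2000)$ has all its frequencies in $J$. It depends linearly on $\bm x$, so $p_{\bm x}(f)=\bm e(f)\bm H\bm x$ for a matrix $\bm H$, and $\bm V\bm H=\bm I$ by construction.

Take $|x_k|=1$ and $x_{K+k}=0$ for $k\le K$. Since $m/2000=(N-1)/2$, part (ii) gives $|\sum_{k\le K}x_kh_k(f)|\le1-c_2\rho(f)/5$. Maximizing over the phases of the $x_k$ proves the first bound in \eqref{eq:basis}, with $c_1=c_2/5$.

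For $|t|\le1/2$ we have $|\mathcal D_n(t)|+|\mathcal D_n'(t)|/n\lesssim(1+n|t|)^{-1}$, and $\mathcal D_n''(0)=-4\pi^2n(n+1)/3$. Hence $\kappa\asymp1/m\asymp1/N$ and
\begin{equation}\label{eq:decay}
|\psi(t)|+\kappa|\psi'(t)|\lesssim(1+m|t|)^{-3}.
\end{equation}
The matrix $\bm D$ is symmetric because $\psi$ is even. By (i), its inverse has norm at most $2$ on both $\ell_\infty$ and $\ell_1$. In each of these norms, therefore, $\|(\bm\alpha,\bm\beta)\|\lesssim\|\bm x\|$. Summing \eqref{eq:decay} over the separated points, and integrating it, give respectively
\[
\sup_f|p_{\bm x}(f)|\le A\|\bm x\|_\infty,\qquad
\int_0^1|p_{\bm x}|=\int_0^1|q|\le\frac AN\|\bm x\|_1
\]
for a numerical $A\ge1$. The first inequality is the second bound in \eqref{eq:basis}. The second gives $|H_{jk}|\le\int_0^1|h_k|\le A/N$. Finally, by Parseval's identity and the Cauchy--Schwarz inequality,
\[
\|\bm H\bm x\|_2^2=\int_0^1\Big|\sum_kx_kh_k\Big|^2\le A\sum_k|x_k|^2\int_0^1|h_k|\le\frac{A^2}N\|\bm x\|_2^2.
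\]

\subsection{Proof of Lemma \ref{lem:positions}}

We use the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}. If $\bm X^{(j)}$ are independent positive semidefinite $d\times d$ matrices with $\|\bm X^{(j)}\|\le R$ and $\|\mathbb E\sum_j\bm X^{(j)}\|\le\mu$, then for $t\ge\mu$
\[
\mathbb P\Big\{\Big\|\sum_j\bm X^{(j)}\Big\|\ge t\Big\}\le d\,(e\mu/t)^{t/R}.
\]
Take $d=R=1$, $\mu=s$ and $t=cN/\tau$. For small $C_0$, \eqref{eq:conditions} gives
\[
\mathbb P\{|\Omega|\tau\ge cN\}\le(eC_0/c)^{c\Lambda/8}\le e^{-2\Lambda}.
\]

The large sieve \cite{MV} states that $\sum_k|\bm e(f_k)\bm x|^2\le(N+\Delta^{-1})\|\bm x\|_2^2$ for $\bm x\in\mathbb C^N$. Applying it to both halves of $\bm V$ gives $\|\bm V\|^2\le3N$. The matrix $\bm V_\Omega\bm V_\Omega^H$ is a sum of independent positive semidefinite terms, one for each column of $\bm V$, of norm at most $2K$. Its mean is $(s/N)\bm V\bm V^H$. Take $d=R=2K\le N$, $\mu=3s$ and $t=N/(4A^2)$. For small $C_0$,
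\[
\mathbb P\Big\{\|\bm V_\Omega\|^2\ge\frac N{4A^2}\Big\}\le N(12eA^2C_0)^{\Lambda/(8A^2C_0)}\le Ne^{-2\Lambda}.
\]
The two probabilities sum to at most $2\epsilon^2/N\le\epsilon/2$.

\subsection{Proof of Lemma \ref{lem:phases}}

We use the Gaussian averaging argument of Hsu, Kakade and Zhang \cite{HKZ}. Under (P), condition also on the moduli. Let $\bm g\in\mathbb C^{1\times L}$ be an independent standard complex Gaussian vector, with $\mathbb E|g_l|^2=1$. For each row $\bm u$ of $\bm U$ there are weights $\sigma_l\in[0,1/L_0]$ with sum one such that
\begin{equation}\label{eq:mgf}
\mathbb E\,e^{\langle\bm x,\bm u\rangle}\le\exp\Big(\frac14\sum_l\sigma_l|x_l|^2\Big)\qquad(\bm x\in\mathbb C^{1\times L}).
\end{equation}
Under (P), take $\sigma_l=|u_l|^2$ and use $\mathbb E\,e^{b\cos\theta}=\sum_n(b^2/4)^n/(n!)^2\le e^{b^2/4}$ for uniform $\theta$. Under (S), take $\sigma_l=1/L$. In this case $\|\bm g\|_2\bm u$ has the law of $\bm g$, and $\mathbb E\|\bm g\|_2^{2n}\ge L^n$. So the even moments of $\langle\bm x,\bm u\rangle$ are at most those of $\langle\bm x,\bm g\rangle/\sqrt L$, and its odd moments vanish.

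We may assume $\|\bm w\|_2=1$. By independence, $\bm y=\bm w\bm U$ also satisfies \eqref{eq:mgf}, with a convex combination of the weights of the rows. Therefore
\[
\mathbb E\,e^{L_0\|\bm y\|_2^2/2}
=\mathbb E\,e^{\sqrt{2L_0}\langle\bm g,\bm y\rangle}
\le\mathbb E\exp\Big(\frac{L_0}2\sum_l\sigma_l|g_l|^2\Big)
=\prod_l\frac1{1-L_0\sigma_l/2}\le e^{L_0},
\]
since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$. Markov's inequality gives
\[
\mathbb P\{\|\bm y\|_2^2>4\tau\}\le e^{L_0-2L_0\tau}\le e^{-2\Lambda}.
\]

\subsection{Arbitrary Moduli and Very Small $\epsilon$}\label{sec:example}

We show that Theorem \ref{thm:main} fails under (P), for every $C>0$, if the assumption ``$L_0=L$ or $\epsilon\ge e^{-\sqrt N}$'' is deleted. The example is a random version of the classical picket fence; see \cite[Section 2.3]{FGTWZ}. We use the original indices of \eqref{eq:model}.

Let $N=L=9p^2$ for an integer $p$, and let $K=s=1$. Give every corrupted row the moduli $(1,N^{-1/2},\ldots,N^{-1/2})$, so that its norm is at most $\sqrt2$. Let $\Pi$ be the set of the $3\sqrt N$ indices divisible by $p$. The measure $\nu=p^{-1}\sum_{n=0}^{p-1}\delta_{n/p}$ has mass one, and $\mathcal F_N\nu$ is the indicator vector of $\Pi$.

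With probability $(3N)^{-3\sqrt N}$, every $j\in\Pi$ is corrupted and has $\operatorname{Re}Z_{j1}\ge1/2$. On this event, add $t\nu$ to the first component of $\bm G$ and subtract $t\mathcal F_N\nu$ from the first column of $\bm Z$. The pair stays feasible, and the objective changes by at most
\[
t-\frac{\lambda|\Pi|}{2\sqrt2}\,t+O(t^2)=\Big(1-\frac3{2\sqrt2}\Big)t+O(t^2).
\]
This is negative for small $t>0$. Recovery therefore fails with probability greater than $\epsilon=(3N)^{-4\sqrt N}$. For this $\epsilon$, however, the right side of \eqref{eq:Ks} is of order $C\sqrt N/\log N$, so \eqref{eq:Ks} holds for large $N$.

\end{document}
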